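# Convergence speed and Hankel singular value decay for model reduction of stationary iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary iteration for a linear system with matrix $S$ is a discrete-time system and can be reduced like any other. We study how the required reduced order depends on the speed of the iteration. The order is measured by the least constant $N$ such that, as $\varepsilon\to0$, about $N\log(1/\varepsilon)$ states bring the neglected time-limited Hankel singular values below $\varepsilon$ in sum. The worst case is taken over all horizons, single-input single-output maps, and symmetric $S$ with spectrum in $[1,\kappa]$.

The first part determines the smallest $N$ among stationary multistep methods with convergence factor at most $(T-1)/(T+1)$. For fixed $\eta>0$ and $(1+\eta)\sqrt\kappa\le T\le\kappa$, it is asymptotic to
$$\frac{\log\kappa\,\log T}{\pi^2\log(T/\sqrt\kappa)}\qquad(\kappa\to\infty).$$
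For a fixed number $d\ge2$ of steps it is of order $\log\kappa+(\kappa/T)^{1/(2d-2)}$. The second part treats symmetric generalized diagonally dominant matrices in arbitrary ordering. There the worst-case constant of Gauss–Seidel is asymptotically half that of Jacobi, while that of SOR with $1\le\omega<2$ is of order $\log\kappa+1/(2-\omega)$.

## 1 Introduction

We work with real linear time-invariant discrete-time systems
$$\mathcal S:\quad x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k),\qquad x(0)=0,\tag{1}$$
with impulse response $h(k)=CA^{k-1}B$ and transfer function $G(z)=\sum_{k\ge1}h(k)z^{-k}$. For a horizon $\tau$, the time-limited (TL) Gramians of [7] are
$$P_\tau=\sum_{k=0}^{\tau-1}A^kBB^T(A^T)^k,\qquad Q_\tau=\sum_{k=0}^{\tau-1}(A^T)^kC^TCA^k .$$
The TL Hankel singular values are $\sigma_{j,\tau}=\lambda_j(P_\tau Q_\tau)^{1/2}$. Apart from zeros, they are the singular values of $H_\tau=[h(i+j-1)]_{i,j=1}^\tau$, so they do not decrease with $\tau$. We write
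$$\boldsymbol\sigma_r(\tau)=2\sum_{j>r}\sigma_{j,\tau}.$$
For a stable system, balanced truncation gives a real stable model $\hat{\mathcal S}$ of order at most $r$ with
$$\|G-\hat G\|_\infty:=\max_{|z|=1}\|G(z)-\hat G(z)\|_2\le\boldsymbol\sigma_r(\infty),\tag{2}$$
see [1, Theorem 7.10].

Pontes Duff and Kürschner [16] analyze time-limited balanced truncation in the norm $\|\mathcal S\|_{h_2,\tau}=(\sum_{k\le\tau}\|h(k)\|_F^2)^{1/2}$ and select the order by the criterion $\boldsymbol\sigma_r(\tau)\le\varepsilon$. Two of their test systems are linear solvers, namely the Jacobi and Gauss–Seidel iterations for a discrete Laplacian. Gauss–Seidel converges twice as fast and also needs fewer states. At $\varepsilon=10^{-3}$ the reported orders are 88 against 133 for $\tau=\infty$, and 69 against 90 for $\tau=150$. This suggests a question: *is a faster iteration easier to reduce, and what is the smallest reduced order compatible with a given speed?*

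Each of the two quantities has been studied separately. Upper bounds for the decay of Gramian eigenvalues follow from rational approximation on the spectrum or the numerical range [14, 2, 3]. In particular, Beckermann and Townsend [3] show that a Krylov matrix with $\tau$ columns and Hermitian argument has numerical rank $O(\log\tau\log(1/\varepsilon))$, which covers the Jacobi iteration. The best convergence factor of a stationary multistep method is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and two steps attain it [15, 12, 18]. This is interpreted as a gain margin problem in [19, 21]. Trade-offs between speed and noise amplification are derived in [9, 20]. We are not aware of an earlier result that relates speed to reduced order.

Our contribution has two parts. The first concerns multistep methods on symmetric matrices with spectrum in $[1,\kappa]$. Theorems 4.1 and 4.2 determine the least worst-case number $N$ of states per unit of $\log(1/\varepsilon)$, for convergence factor $(T-1)/(T+1)$ and $(1+\eta)\sqrt\kappa\le T\le\kappa$. The lower bounds hold for every reduction method once the horizon is of order $T\log(T/\varepsilon)$. For $\kappa\to\infty$ the results include the following values.

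| Method | $T$ | $N$ |
|---|---|---|
| Richardson, optimal step | $\kappa$ | $\sim\frac4{\pi^2}\log\kappa$ |
| heavy ball | $\sqrt\kappa$ | $\sim\frac12\kappa^{1/2}$ |
| Nesterov | $2\sqrt\kappa-1$ | $\sim\frac1{\sqrt2}\kappa^{1/4}$ |
| best $d$-step method, $d\ge2$ fixed | $2\sqrt\kappa$ | $\asymp\kappa^{1/(4d-4)}$ |
| best multistep method | $2\sqrt\kappa$ | $\sim\frac{\log^2\kappa}{2\pi^2\log2}$ |

The second part returns to the splittings used in [16]. For symmetric generalized diagonally dominant matrices, Theorem 5.1 gives a decay bound for Gauss–Seidel and SOR that is independent of size and ordering. Theorem 5.2 shows that, in the worst case, Gauss–Seidel needs asymptotically half the order of Jacobi, and that strong overrelaxation destroys this advantage.

Section 2 collects definitions and tools. Section 3 proves the lower bounds, and Section 4 constructs iterations that attain them. Section 5 treats Jacobi, Gauss–Seidel and SOR, and Section 6 concludes.

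## 2 Preliminary results

### 2.1 Multistep iterations and the order constant

Throughout, $\kappa\ge2$, $J=[-\kappa,-1]$, and $\mathbb D$ is the open unit disc. Sets such as $\{|z|\ge1\}$ include $\infty$.

**Definition 2.1 (multistep iteration).** A $d$-step iteration is a real rational function $f=a/b$ of degree $d$ with $f(1)=0$ and $f(\infty)=\infty$. It acts through
$$\sum_{i=0}^da_iv(k+i)=\sum_{i=0}^{d-1}b_i\big(B_0u(k+i)-Sv(k+i)\big),\qquad y(k)=C_0v(k),$$
which is a system of the form (1) with transfer function
$$G(z)=C_0\big(f(z)I+S\big)^{-1}B_0 .$$
The family $\mathcal F(f)$ consists of these systems for all symmetric $S$, of any size, with spectrum in $[1,\kappa]$, and all vectors $B_0,C_0^T$ of norm at most one.

The condition $f(1)=0$ means that, for constant input, the fixed point solves $Sv=B_0u$. All poles lie in the root locus $E_f=f^{-1}(J)$. We consider only convergent iterations, for which $\rho_f=\max_{z\in E_f}|z|<1$. The *time constant* is $T_f=(1+\rho_f)/(1-\rho_f)$.

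**Definition 2.2 (order constant).** For a family $\mathcal F$ of stable systems, let $r_\varepsilon$ be the least $r$ such that $\boldsymbol\sigma_r(\tau)\le\varepsilon$ for all members and all $\tau$. We set
$$N(\mathcal F)=\limsup_{\varepsilon\to0}\frac{r_\varepsilon}{\log(1/\varepsilon)},\qquad N(f)=N(\mathcal F(f)).$$

Multiplying all transfer functions by a nonzero constant does not change $N$.

Given $T\ge T_f$, we use the notation
$$\rho=\frac{T-1}{T+1},\qquad \zeta=\frac{z+\rho}{z-\rho},\qquad R(\zeta)=\frac{f(z)+\kappa}{f(z)+1}.\tag{3}$$
The function $R$ omits $[-\infty,0]$ on $\operatorname{Re}\zeta>0$, and $R(1)=1$, $R(T)=\kappa$. Hence $\sqrt R$ maps the right half-plane into itself and is positive on the positive axis. By the Schwarz–Pick lemma, $U(t)=\log R(e^t)$ satisfies
$$|U'|\le2,\qquad U(0)=0,\qquad U(\log T)=\log\kappa .\tag{4}$$
This is the known argument for $T\ge\sqrt\kappa$, compare [19, 21].

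### 2.2 Influence of the time limit

**Proposition 2.1 (finite horizons).** *Let $T_f\le T$ and $\mathcal S\in\mathcal F(f)$. For all $r$ and $\tau$, and every model $\hat{\mathcal S}$ of order at most $r$, stable or not,*
$$\boldsymbol\sigma_r(\infty)-120\,T^4e^{-\tau/T}\le\boldsymbol\sigma_r(\tau)\le2\tau\,\|\mathcal S-\hat{\mathcal S}\|_{h_2,2\tau}.$$

*Proof.* The number $\boldsymbol\sigma_r(\tau)/2$ is the nuclear norm distance from $H_\tau$ to the matrices of rank at most $r$. It is therefore at most $\sqrt\tau\|H_\tau-\hat H_\tau\|_F$, which gives the right inequality.

Put $\Phi=(\sqrt R-1)/(\sqrt R+1)$. The Schwarz lemma gives $|\Phi|\le\rho/|z|$ for $|z|>\rho$. For $\lambda\in[1,\kappa]$ there is $t\in[-1,1]$ with
$$f+\lambda=\frac{\kappa-1}{4\Phi}\,(1-2t\Phi+\Phi^2).$$
Thus $|G(z)|\le4(1-\rho/|z|)^{-2}$. Cauchy's estimate on $|z|=\rho(1+1/j)$ yields $|h(j)|\le4e(j+1)^2\rho^j$. Since $\rho\le e^{-2/T}$, summing the entries of $H_\infty$ outside $H_\tau$ gives
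$$\boldsymbol\sigma_r(\infty)-\boldsymbol\sigma_r(\tau)\le2\sum_{j>\tau}j|h(j)|\le32e\,(3T/e)^3\sum_{j>\tau}e^{-j/T}\le120\,T^4e^{-\tau/T}.\qquad\square$$

Consequently, $N(f)$ is unchanged if only the horizon $\tau_\varepsilon=\lceil T\log(120T^4/\varepsilon)\rceil$ is used. By (2), it is also unchanged if the criterion is replaced by the existence of a model of order $r$ with $\|\mathcal S-\hat{\mathcal S}\|_{h_2,2\tau_\varepsilon}\le\varepsilon$. So $N(f)$ does not depend on a particular reduction method.

### 2.3 Upper bounds by Blaschke products

The next lemma is a standard device of rational approximation, see for instance [6].

**Lemma 2.1.** *Let $G$ be a stable scalar transfer function and $\Theta$ a Blaschke product of degree $k$. Let $\Gamma\subset\{|z|\le\rho\}$, $\rho<1$, be a cycle that winds once around each pole of $\Theta G$ in $\mathbb D$. Then*
$$\sigma_{k+1,\infty}\le\frac{\operatorname{length}(\Gamma)}{2\pi(1-\rho^2)}\max_\Gamma|\Theta G| .$$

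*Proof.* Identify sequences with functions in the Hardy space $H^2(\mathbb D)$. Then $y^TH_\infty u=\frac1{2\pi i}\oint Guy\,dz$. For $u$ in the subspace $\Theta H^2$, which has codimension $k$, the contour can be moved to $\Gamma$. Point evaluations on $\Gamma$ have norm at most $(1-\rho^2)^{-1/2}$. $\square$

For a relatively compact set $E\subset\mathbb D$, define
$$\operatorname{cap}(E)=\inf_\Theta\frac{\deg\Theta}{-\log\sup_E|\Theta|},$$
where $\Theta$ ranges over nonconstant finite Blaschke products. Multiplying suitable powers of two such products shows that cap is subadditive. On a cycle $\Gamma$ closely surrounding $E_f$, every member of $\mathcal F(f)$ satisfies $|G|\le1/\operatorname{dist}(f(\Gamma),J)$. Applying Lemma 2.1 to the powers of $\Theta$ gives
$$N(f)\le\operatorname{cap}(E_f).\tag{5}$$

We need one explicit estimate, which uses geometrically spaced zeros in the manner of Newman [11]. Write $\xi=(1+z)/(1-z)$. For $\operatorname{Re}\xi>0$,
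$$-\log\left|\frac{\xi-e^y}{\xi+e^y}\right|=\operatorname{artanh}\frac{\cos\arg\xi}{\cosh(\log|\xi|-y)}.\tag{6}$$

**Lemma 2.2.** *Let $0<\vartheta<\pi/2$, $0<\xi_-\le\xi_+$, and*
$$\Delta(\vartheta;\xi_-,\xi_+)=\{z:\ |\arg\xi|\le\vartheta,\ \xi_-\le|\xi|\le\xi_+\},\qquad N_\Delta=\frac{\log(\xi_+/\xi_-)+\pi}{\pi(\pi/2-\vartheta)} .$$
*For every $k\ge0$ there is a Blaschke product of degree $k$ with $|\Theta|\le\cot(\vartheta/2)\,e^{-k/N_\Delta}$ on $\Delta$. In particular, $\operatorname{cap}(\Delta)\le N_\Delta$.*

*Proof.* After scaling $\xi$, assume $\xi_-=1$ and $\xi_+=e^\ell$. The function $\varphi(x)=\operatorname{artanh}(\cos\vartheta/\cosh x)$ is even and unimodal, with $\varphi(0)=\log\cot(\vartheta/2)$. Differentiation with respect to $\cos\vartheta$ shows $\int_{\mathbb R}\varphi=\pi(\pi/2-\vartheta)$. Since $\varphi\cosh$ decreases on $[0,\infty)$,
$$\int_x^\infty\varphi\le\varphi(x)\cosh x\,\arcsin\frac1{\cosh x}\le\frac\pi2\varphi(x)\qquad(x\ge0).$$
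Take Lebesgue measure on $[0,\ell]$, add a point mass $\pi/2$ at each end, and scale the result to a measure $\nu$ of total mass $k$. Then $\int\varphi(x-y)\,d\nu(y)\ge k/N_\Delta$ for $x\in[0,\ell]$.

Let $y_j$ be the first point at which the distribution function of $\nu$ reaches $j-\frac12$, for $j=1,\dots,k$. Every interval $I$ contains at least $\nu(I)-1$ of these points. Integrating over the level sets of $\varphi$ gives
$$\sum_j\varphi(x-y_j)\ge k/N_\Delta-\varphi(0).$$
By (6), $\Theta=\prod_j(\xi-e^{y_j})/(\xi+e^{y_j})$ has the required bound. $\square$

## 3 Lower bounds for the reduced order

A ring domain has *modulus* $\gamma$ if it is conformally equivalent to $\{1<|z|<e^\gamma\}$. We use the following classical facts [8, 17].

- **(M1)** The moduli of disjoint subrings that separate the two boundary components of a ring add up to at most its modulus.
- **(M2)** Let $K$ be a nondegenerate compact arc in a simply connected hyperbolic domain $\Omega$. The modulus of $\Omega\setminus K$ is the least Green energy of a probability measure on $K$. The Green potential of the minimizer nowhere exceeds this value.
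- **(M3)** Let $\mathsf m(x)$ be the modulus of $\mathbb D\setminus[0,\tanh(x/2)]$, a disc slit along a geodesic of hyperbolic length $x$. Then $\mathsf m$ decreases, $\mathsf m(x)\le\pi^2/(2x)$, and $\mathsf m(x)=\frac{\pi^2}{2(x+\log4+o(1))}$ as $x\to\infty$.
- **(M4)** If, in a conformal coordinate, a ring of modulus $\gamma$ is crossed by disjoint parallel segments of length at most $l$ and total width $l'$, then $2\pi/\gamma\ge l'/l$.

### 3.1 A bound in terms of the stability region

The continuum $F=f(\{|z|\ge1\})$ contains $0$ and $\infty$ and does not meet $J$. Let $\Omega$ be the component of its complement that contains $J$. It is simply connected, and the iteration converges for all eigenvalues in $-\Omega$. We denote the modulus of $\Omega\setminus J$ by $\gamma_f$.

**Proposition 3.1 (slowest decay).** *Let $f$ be a $d$-step iteration with $T_f\le T$. For each $k\ge1$, some system in $\mathcal F(f)$ with $S$ of size $k$ satisfies*
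$$\boldsymbol\sigma_{k-1}(\infty)\ge\frac{e^{-(k-1)\gamma_f}}{6\kappa\,k^{5/2}\sqrt{dT}} .$$
*In particular, $N(f)\ge1/\gamma_f$.*

*Proof.* Let $[\cdot,\cdot]$ be the pseudo-hyperbolic distance of $\Omega$, so that $-\log[\cdot,\cdot]$ is its Green function. Choose $x_1,\dots,x_k\in J$ maximizing $\prod_{i<j}[x_i,x_j]$. Averaging over the minimizing measure in (M2) gives, for each $j$,
$$\prod_{i\ne j}[x_i,x_j]=\max_{x\in J}\prod_{i\ne j}[x_i,x]\ge e^{-(k-1)\gamma_f}.$$

For $c\in\mathbb R^k$ put $g_c(x)=\sum_jc_j/(x-x_j)$ and $G_c=g_c\circ f$. Let $\Theta$ be the Blaschke product of $\Omega$ with zeros $x_j$. The function $g_c\Theta$ is analytic in $\Omega$. It is bounded by $\|G_c\|_\infty$, because $\partial\Omega\subset F$. Since $0\notin\Omega$, Koebe's theorem bounds the conformal radius of $\Omega$ at $x_j$ by $4\kappa$. Hence $|\Theta'(x_j)|\ge e^{-(k-1)\gamma_f}/(4\kappa)$, and evaluating $g_c\Theta$ at the points $x_j$ yields
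$$\|c\|_1\le4\kappa k\,e^{(k-1)\gamma_f}\|G_c\|_\infty .\tag{7}$$

We select $c$ by an alternation argument. The functions $t\mapsto\operatorname{Im}G_c(e^{it})$ form a $k$-dimensional space, and they vanish at $0$ and $\pi$. Choose $0<t_1<\dots<t_k<\pi$ maximizing the absolute value of its interpolation determinant. By Cramer's rule, the Lagrange basis functions are bounded by one. So there is $c$ with
$$\operatorname{Im}G_c(e^{it_j})=(-1)^j,\qquad|\operatorname{Im}G_c(e^{it})|\le k .$$
As $G_c(\infty)=0$, the mean square of $G_c$ on the unit circle is at most $2k^2$. Moreover, $G_c$ has at most $dk$ poles $z_i$, all with $|z_i|\le\rho$. On the circle, the elements of the associated orthonormal Takenaka–Malmquist basis have squared modulus $(1-|z_i|^2)/|z-z_i|^2\le T$. Therefore
$$\|G_c\|_\infty\le k\sqrt{2dkT}.\tag{8}$$

Let $\hat G$ be real and stable of order at most $k-1$. Then $\operatorname{Im}\hat G(e^{it})$ is a positive function times a sine polynomial of degree at most $k-1$. It cannot take nonzero values of alternating sign at $k$ points of $(0,\pi)$. Thus $\|G_c-\hat G\|_\infty\ge1$, and (2) shows that $G_c$ has $\boldsymbol\sigma_{k-1}(\infty)\ge1$.

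Finally, $G_c/\|c\|_1$ belongs to $\mathcal F(f)$. Take $S=\operatorname{diag}(-x_j)$, $(B_0)_j=(|c_j|/\|c\|_1)^{1/2}$ and $(C_0)_j=\operatorname{sign}(c_j)(B_0)_j$. Now combine (7) and (8). $\square$

### 3.2 Impact of the convergence speed

We next show that a fast iteration has a thin stability region, whatever its number of steps. Define
$$N_*(\kappa,T)=\frac{\log\kappa\,\log T}{\pi^2\log(T/\sqrt\kappa)} .$$

**Proposition 3.2 (speed against modulus).** *Let $T_f\le T$. Then $\gamma_f\le\pi^2/\log\kappa$. For every $X>1$ with $X\sqrt\kappa>X+T$,*
$$\gamma_f\le\mathsf m\Big(\log\frac{X\sqrt\kappa}{X+T}\Big)-\mathsf m(\log X).\tag{9}$$
*For fixed $\eta>0$ and $\kappa\to\infty$, we have $1/\gamma_f\ge(1-o(1))N_*(\kappa,T)$, uniformly in $f$ and in $T\ge(1+\eta)\sqrt\kappa$.*

*Proof.* The map $x\mapsto\sqrt{(x+\kappa)/(x+1)}$ takes the complement of $J$ in the sphere conformally onto the right half-plane. It takes $f([1,\infty])\subset F$ to a real segment containing $[1,\sqrt\kappa]$. By (M1) and (M3), $\gamma_f\le\mathsf m(\frac12\log\kappa)\le\pi^2/\log\kappa$.

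Now put $z_1=(X+1)/(X-1)$ and $J'=f([z_1,\infty])$. The point $z_1$ corresponds to $\zeta_1=(XT+1)/(X+T)\le T$, and (4) gives
$$\sqrt{R(\zeta_1)}\ge\frac{\sqrt\kappa\,\zeta_1}{T}\ge\frac{X\sqrt\kappa}{X+T}.$$
So the modulus of the complement of $J\cup J'$ is at most the first term on the right of (9).

The connected open set $f(\{|z|>1\})$ lies in one component $\Omega'$ of the complement of $\overline\Omega$, and $\Omega'$ is simply connected. Green functions do not decrease under the holomorphic map $f:\{|z|>1\}\to\Omega'$. Every probability measure on $J'$ is the image of one on $[z_1,\infty]$, a geodesic segment of length $\log X$. By (M2), the modulus of $\Omega'\setminus J'$ is at least $\mathsf m(\log X)$. The rings $\Omega\setminus J$ and $\Omega'\setminus J'$ are disjoint, and each separates $J$ from $J'$. Hence (M1) gives (9).

For the last claim take $X=T/\log\kappa$. The two arguments of $\mathsf m$ are then $(\frac12+o(1))\log\kappa$ and $(1+o(1))\log T$. Their difference is $\log(T/\sqrt\kappa)+o(1)$, and $\log(T/\sqrt\kappa)\ge\log(1+\eta)$. The expansion in (M3) gives $\gamma_f\le(1+o(1))/N_*$. $\square$

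### 3.3 Impact of the number of steps

**Proposition 3.3 (few steps).** *For $d\ge2$ there is $c_d>0$ such that every iteration with at most $d$ steps and $T_f\le T$ satisfies*
$$1/\gamma_f\ge c_d\,(\kappa/T)^{1/(2d-2)}.$$

*Proof.* All constants in this proof depend only on $d$. By Proposition 3.2 we may assume that $\kappa/T$ is large.

Let $R$ have degree $d'\le d$. List its $2d'$ zeros and poles $\zeta_i$ on the sphere, with multiplicity, so that $t_i=\log|\zeta_i|$ is nondecreasing. Set $t_0=-\infty$ and $t_{2d'+1}=\infty$. For $t_j<\log|\zeta|<t_{j+1}$,
$$R(\zeta)=C_j\,\zeta^{n_j}\prod_{i\le j}(1-\zeta_i/\zeta)^{\pm1}\prod_{i>j}(1-\zeta/\zeta_i)^{\pm1}.\tag{10}$$
Here $n_j$ is the number of zeros minus the number of poles among the first $j$ points. Also $C_j>0$, since $R$ and the products are positive on the positive axis. We have $n_j\equiv j\pmod 2$ and $n_0=n_{2d'}=0$. Hence $n_j=2$ for at most $d-1$ indices.

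At points of $(t_j,t_{j+1})$ at distance $D\ge1$ from its ends, (10) gives $|U'-n_j|\le4de^{-D}$. Together with $|U'|\le2$, this shows that the increment of $U$ over $I_j=(t_j,t_{j+1})\cap[0,\log T]$ is $n_j|I_j|+O(1)$. It also forces $|I_j|=O(1)$ when $n_j\ge3$. Summing the increments and using (4), we obtain
$$\log\kappa\le\log T+\sum_{n_j=2}|I_j|+O(1).$$
So some $I_j$ with $n_j=2$ has a half-length $\Lambda$ with $e^\Lambda\ge c\,(\kappa/T)^{1/(2d-2)}$. Let $t_*$ be its midpoint.

On the annulus $|\log|\zeta|-t_*|\le1$, formula (10) reads
$$\log R=\log C_j+2\log\zeta+O(e^{-\Lambda}).$$
The unit circle in the $z$-plane corresponds to the circle with diameter $[1/T,T]$ in the $\zeta$-plane. Its upper half crosses this annulus, and there
$$0<\cos\arg\zeta=\frac{|\zeta|+1/|\zeta|}{T+1/T}\le2e^{1-\Lambda}.$$
Along the crossing, $\arg R=\pi+O(e^{-\Lambda})$, while $\log|R|$ covers an interval of length $3$. The crossing is mapped by $f$ into $F$, and $J$ corresponds to $\arg R=\pi$. In the coordinate $\log R$, the ring $\Omega\setminus J$ is thus crossed by vertical segments of length $O(e^{-\Lambda})$ and total width $3$. Now apply (M4). $\square$

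### 3.4 Three classical iterations

The bounds $1/\gamma_f\le N(f)\le\operatorname{cap}(E_f)$ determine the first three rows of the table in Section 1.

*Richardson's iteration* $f=\frac{\kappa+1}2(z-1)$ has $T_f=\kappa$. Its root locus $[-\rho_f,\rho_f]$ has hyperbolic length $2\log\kappa$, so $\gamma_f=\mathsf m(2\log\kappa)$. By (M3), and by Lemma 2.2 with $\vartheta\to0$,
$$\tfrac4{\pi^2}\log\kappa\le N(f)\le\tfrac4{\pi^2}\log\kappa+\tfrac2\pi .\tag{11}$$

The optimally tuned *heavy ball method* [15] is $R=\zeta^2$ with $T=\sqrt\kappa$. *Nesterov's method* [10], with step $1/\kappa$ and momentum $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, is $R=(\zeta+1)^2/4$ with $T=2\sqrt\kappa-1$. In both cases $E_f$ is a circle, with diameter $[-\rho,\rho]$ and $[0,\rho]$ respectively, and $f$ maps its exterior conformally onto the complement of $J$. A single Blaschke factor shows that the two bounds coincide:
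$$N_{\rm HB}=\Big(\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^{-1},\qquad N_{\rm Nes}=\Big(\log\frac{\sqrt T+1}{\sqrt T-1}\Big)^{-1}\quad(T=2\sqrt\kappa-1).$$
For $\kappa=10^8$ these values are about 5000 and 71, although the speeds differ only by a factor of two.

## 4 Iterations attaining the bounds

### 4.1 A family of iterations

Formally, the choice $R=\zeta^{2-\alpha}$ gives up a little speed and moves the root locus away from the unit circle. We imitate this fractional power by interlacing zeros and poles, as in Oustaloup's approximation of fractional derivatives [13].

Given $T>1$ and $0<c\le1$, take $\rho$ and $\zeta$ from (3) and set
$$w=\frac{\zeta+c}{1+c}=\frac{z-z_0}{z-\rho},\qquad z_0=-\rho\,\frac{1-c}{1+c},\qquad W=\frac{T+c}{1+c}\in[Te^{-c},T].$$
The points $z=\infty$ and $z=1$ correspond to $w=1$ and $w=W$. Let $Y\subset\mathbb R$ be a union of $d-1$ disjoint intervals $[\log p_j,\log q_j]$, and let $Y^c$ be its complement. Define
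$$\Pi(w)=\prod_j\frac{w+p_j}{w+q_j},\qquad R=\frac{w\,\Pi(w)}{\Pi(1)},\qquad\kappa'=R|_{w=W},\qquad f=\frac{\kappa'-R}{R-1}.\tag{12}$$
Then $f$ is a $d$-step iteration.

Write the logarithm of each factor of $\Pi$ as an integral over the corresponding interval. For $w=e^{x+i\psi}$ with $0<\psi<\pi$, this gives
$$\arg R=2\psi-\int_{Y^c}K_\psi(x-y)\,dy,\qquad K_\psi(x)=\frac{\sin\psi}{2(\cosh x+\cos\psi)},\tag{13}$$
$$\log\kappa'=2\log W-\int_{Y^c}K(y)\,dy,\qquad K(y)=\frac{W-1}{W+1+e^y+We^{-y}} .\tag{14}$$
Both kernels are positive and unimodal, and
$$\int_{\mathbb R}K_\psi=\psi,\qquad\max K_\psi=\tfrac12\tan\tfrac\psi2,\qquad\int_{\mathbb R}K=\log W,\qquad K\le\min(1,e^y,We^{-y}).$$

In particular, $\psi\le\arg R<2\psi$. Suppose $\kappa'\ge\kappa$. Then $R\in[-\infty,0]$ on $E_f$, so $E_f$ lies in the closed disc $\{\operatorname{Re}w\le0\}\subset\{|z|\le\rho\}$. Hence $T_f\le T$.

For $0<\vartheta<\pi/2$, let $\mathcal L_\vartheta=\{z:|\arg(-w)|\le\vartheta\}$ be the closed lens with vertices $z_0$ and $\rho$. With $v=-w/W$ we have
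$$\xi=\frac{\xi_0+Tv}{1+v},\qquad\xi_0=\frac{1+cT}{T+c}\in[c,1].$$
For $\operatorname{Re}v\ge0$ it follows that $|\arg\xi|\le|\arg v|$, and that $|\xi|^2$ is a weighted mean of $\xi_0^2$, $\xi_0T$ and $T^2$. Therefore
$$\mathcal L_\vartheta\subset\Delta(\vartheta;c,T).\tag{15}$$

### 4.2 Logarithmically many steps

**Theorem 4.1 (optimal order at a given speed).** *Let $\eta>0$ and $0<\delta<1$. There are $\kappa_0$ and $C_1$, depending only on $\eta$ and $\delta$, such that the following holds for $\kappa\ge\kappa_0$ and $(1+\eta)\sqrt\kappa\le T\le\kappa$.*

*(a) Every multistep iteration with $T_f\le T$ has $N(f)\ge(1-\delta)N_*(\kappa,T)$.*

*(b) There is an iteration with at most $C_1\log\kappa$ steps and $T_f\le T$ such that all systems in $\mathcal F(f)$ satisfy*
$$\boldsymbol\sigma_r(\tau)\le\kappa^4\exp\Big(-\frac r{(1+\delta)N_*(\kappa,T)}\Big)\qquad(r\ge2,\ \tau\le\infty).$$
*In particular, $N(f)\le(1+\delta)N_*(\kappa,T)$.*

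*Proof.* Part (a) follows from Propositions 3.1 and 3.2. For (b), fix $s\in(0,1)$ with $(1-\sqrt s)^{-1}<1+\delta$, and put
$$c=\frac1{\log\kappa},\qquad\alpha=\frac{2\log W-\log\kappa-2c}{\log W+s}.$$
For large $\kappa$ we have $0<\alpha<1$ and, uniformly in $T$,
$$\alpha\sim\frac{2\log(T/\sqrt\kappa)}{\log T},\qquad2-\alpha\sim\frac{\log\kappa}{\log T}.\tag{16}$$
Let $Z=\bigcup_{j\in\mathbb Z}(js,js+\alpha s)$. Use (12) with $Y=[\log c,\log(W/c)]\setminus Z$, discarding isolated points. Then $d=O(\log\kappa)$.

*Speed.* Every bounded interval $I$ satisfies $\big||I\cap Z|-\alpha|I|\big|\le\alpha s$. Integrating over level sets gives, for every integrable unimodal $\varphi\ge0$,
$$\Big|\int_Z\varphi-\alpha\int_{\mathbb R}\varphi\Big|\le\alpha s\max\varphi .\tag{17}$$
Each of the two tails of $K$ outside $[\log c,\log(W/c)]$ has integral at most $c$. So (14) yields
$$\log\kappa'\ge2\log W-\alpha(\log W+s)-2c=\log\kappa,$$
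and $T_f\le T$.

*Root locus.* By (13) and (17), $\arg R\le(2-\alpha)\psi+\frac{\alpha s}2\tan\frac\psi2$. Define
$$\vartheta=\frac\pi2\Big(1-(1-\sqrt s)\frac\alpha{2-\alpha}\Big)\ge\frac\pi2\sqrt s .$$
For $|\psi|\le\pi-\vartheta$ we have $\tan\frac{|\psi|}2\le\frac2\vartheta\le\frac4{\pi\sqrt s}$, and hence
$$|\arg R|\le\pi-\alpha\sqrt s\Big(\frac\pi2-\frac2\pi\Big)\le\pi-\frac{\alpha\sqrt s}2 .\tag{18}$$
So the poles of any $G$ in $\mathcal F(f)$ lie in the interior of $\mathcal L_\vartheta$, apart from possible simple poles at the two vertices. By (16), the constant of Lemma 2.2 for the set $\Delta(\vartheta;c,T)$ in (15) is
$$N_\Delta=\frac{2(2-\alpha)\big(\log(T/c)+\pi\big)}{\pi^2(1-\sqrt s)\,\alpha}\sim\frac{N_*(\kappa,T)}{1-\sqrt s}.$$

*Prefactor.* Let $\Gamma=\partial\mathcal L_\vartheta$, which has length at most $4\pi$, and put $V=1/\Pi(0)\le W/c^2$. By interlacing, all residues of $\Pi$ are negative and all residues of $1/\Pi$ are positive. On $\Gamma$ we have $|w+t|\ge t\sin\vartheta$ for $t>0$. Comparing the partial fraction expansions with their values at $w=0$ gives $|\Pi|\le2/\sin\vartheta$ and $|1/\Pi|\le V/\sin\vartheta$. Since $1/V\le\Pi(1)\le1$, we obtain $|R/w|^{\pm1}\le2V/\sin\vartheta$.

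For $\lambda\in[1,\kappa]$, (18) gives
$$\frac1{|f+\lambda|}=\frac{|R-1|}{|(\kappa'-\lambda)+(\lambda-1)R|}\le\frac{2\max(|R|,|R|^{-1})}{(\kappa-1)\sin(\alpha\sqrt s/4)} .$$
Also $|z-z_0||z-\rho|\max(|w|,|w|^{-1})\le4$ on $\Gamma$. Since $V\le\kappa\log^2\kappa$ and $1/\alpha=O(\log\kappa)$,
$$|(z-z_0)(z-\rho)G(z)|=O(\log^3\kappa)\quad\text{on }\Gamma .$$
Apply Lemma 2.1 to the product from Lemma 2.2, multiplied by the Blaschke factors for $z_0$ and $\rho$. As $1-\rho\ge1/T$,
$$\sigma_{k+3,\infty}\le O(T^3\log^3\kappa)\,e^{-k/N_\Delta}\qquad(k\ge0).$$
For large $\kappa$ we have $1\le N_\Delta\le(1+\delta)N_*=O(\log^2\kappa)$. Summing over $k\ge r-2$ proves (b). $\square$

The prefactors in part (b) and in Proposition 3.1 are polynomial. The law $r\approx N_*\log(1/\varepsilon)$ therefore applies as soon as $\log(1/\varepsilon)$ is large compared with $\log(d\kappa)$.

### 4.3 A fixed number of steps

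**Theorem 4.2 (optimal order with $d$ steps).** *Let $d\ge2$, $\eta>0$ and $(1+\eta)\sqrt\kappa\le T\le\kappa$. Over all iterations with at most $d$ steps and $T_f\le T$,*
$$\inf_fN(f)\asymp\log\kappa+(\kappa/T)^{1/(2d-2)},$$
*with constants depending only on $d$ and $\eta$.*

*Proof.* The lower bound follows from Propositions 3.1–3.3. For the upper bound, fix $c\in(0,1/d]$ with
$$e^{(d+1)c}\big((1+\eta)^{-2}+c\big)\le1,$$
and put $q=\kappa/(cT)$. Let $Y$ consist of $d-1$ intervals of equal length $2\Lambda$, separated by gaps of length $c$, with convex hull $[\log c,\log q]$. Then $e^\Lambda\le(\kappa/(c^2T))^{1/(2d-2)}$.

The left tail and the gaps contribute at most $(d-1)c$ to the integral in (14). The right tail contributes at most $\log(1+W/q)$. Thus
$$\frac\kappa{\kappa'}\le e^{(d-1)c}\Big(\frac\kappa{W^2}+\frac\kappa{Wq}\Big)\le e^{(d+1)c}\Big(\frac\kappa{T^2}+c\Big)\le1,$$
and $T_f\le T$.

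Put $c'=c/10$ and consider a point of $E_f$ outside the lens $\mathcal L_{\pi/2-c'}$. By symmetry, assume that it has $\psi=\pi/2+\chi$ with $0\le\chi<c'$. Then $K_\psi(x)\ge e^{-|x|}/3$. Every component of $Y^c$ has length at least $c$, so (13) with $\arg R=\pi$ gives
$$\chi=\frac12\int_{Y^c}K_\psi(x-y)\,dy\ge c'e^{-\operatorname{dist}(x,Y^c)} .$$
Hence $x$ lies in an interval of $Y$, say with midpoint $y_j$, and $\chi\ge c'e^{|x-y_j|-\Lambda}$.

By (6), the pseudo-hyperbolic distance from $w$ to $-e^{y_j}$ in $\{\operatorname{Re}w<0\}$ is at most $\exp(-c'e^{-\Lambda}/2)$. By the Schwarz–Pick lemma, the same bound holds in the larger disc $\mathbb D$. So $E_f$ is covered by the lens and by $d-1$ sets with cap at most $2e^\Lambda/c'$. Subadditivity, (5), (15) and Lemma 2.2 give
$$N(f)\le\frac{\log(T/c)+\pi}{\pi c'}+\frac{2(d-1)}{c'}\,e^\Lambda .\qquad\square$$

For $d=2$, this shows that Nesterov's method has the smallest order constant among two-step methods of its speed, up to a constant factor.

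## 5 Jacobi, Gauss–Seidel and SOR

Gauss–Seidel and SOR depend on the ordering of the unknowns and are not functions of $S$. Their upper bounds require a different argument.

Put $\mu=(\kappa-1)/(\kappa+1)$. Let $\mathcal M_\kappa$ be the class of real matrices $S=I-L-L^T$, of any size, such that $L$ is strictly lower triangular and $|L|+|L|^T$ has spectral radius at most $\mu$. Absolute values are taken entrywise. These are generalized diagonally dominant matrices, and the class is invariant under reordering. It contains the diagonally scaled Laplacian of [16], with $\mu$ equal to its Jacobi convergence factor.

The Jacobi system is $v(k+1)=(I-S)v(k)+B_0u(k)$. For $1\le\omega<2$, the SOR system is
$$Mv(k+1)=(M-S)v(k)+B_0u(k),\qquad M=\omega^{-1}I-L,$$
and $\omega=1$ gives Gauss–Seidel. In both cases $y=C_0v$.

### 5.1 A decay bound for every ordering

We write SOR in the energy coordinates $x=S^{1/2}v$, so that $A=I-S^{1/2}M^{-1}S^{1/2}$. Put $\beta=(2-\omega)/\omega\in(0,1]$. From $M+M^T=S+\beta I$ and $\|M\|_2\le2$ we get
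$$I-AA^T=\beta\,S^{1/2}M^{-1}M^{-T}S^{1/2}\succeq\tfrac14\beta(1-\mu)I .\tag{19}$$

Numerical ranges are an established tool for iterations [5] and for Gramians [2]. Here we use that of the Cayley transform
$$X=(I+A)(I-A)^{-1}=S^{-1/2}(\beta I+L^T-L)S^{-1/2}.$$
Each point of the numerical range $\mathcal W(X)$ has the form $\xi=(\beta-i\operatorname{Im}t)/(1-\operatorname{Re}t)$, where $t=2v^*Lv$ for a complex unit vector $v$. Since $|t|\le\mu<1$,
$$1+(\operatorname{Im}\xi)^2\le\frac2\beta\operatorname{Re}\xi,\qquad\operatorname{Re}\xi\le\kappa .\tag{20}$$
This parabolic region is the same for all sizes and orderings, and it leads to the following bound.

**Theorem 5.1 (TL decay for Gauss–Seidel and SOR).** *Let $S\in\mathcal M_\kappa$, $1\le\omega<2$, $2\le\tau\le\infty$ and $0<\vartheta\le\pi/4$. Set*
$$N_1=\frac\omega{(2-\omega)\sin^2\vartheta},\qquad N_2=\frac{\log(2\min(\tau,\kappa))+\pi}{\pi(\pi/2-\vartheta)} .$$
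*For $m$ inputs, any number of outputs and every $k\ge0$, the Gramians in energy coordinates satisfy*
$$\lambda_{mk+1}(P_\tau)^{1/2}\le\frac{15}\vartheta\,e^{-k/(N_1+N_2)}\|P_\tau\|_2^{1/2},\qquad\sigma_{mk+1,\tau}\le\frac{15}\vartheta\,e^{-k/(N_1+N_2)}\big(\|P_\tau\|_2\|Q_\tau\|_2\big)^{1/2}.$$

*Proof.* Put $q=1-1/\tau$. Let $\xi\in\mathcal W(X)$ and $z=(\xi-1)/(\xi+1)$.

If $|\xi|<1$ or $|\arg\xi|>\vartheta$, then $\operatorname{Re}\xi\le2\cot^2\vartheta/\beta$ by (20). In this case (6) and (20) give
$$-\log|z|\ge\frac{2\operatorname{Re}\xi}{1+|\xi|^2}\ge\frac1{\frac12\operatorname{Re}\xi+1/\beta}\ge\frac1{N_1}.$$

Otherwise $|\arg\xi|\le\vartheta$ and $1\le|\xi|\le2\kappa$. The point $qz$ corresponds to $\xi'=(\xi+s)/(1+s\xi)$ with $s=1/(2\tau-1)$. Here $|\arg\xi'|\le|\arg\xi|$, and
$$|\xi'|^2=\frac{|\xi|^2+2s\operatorname{Re}\xi+s^2}{1+2s\operatorname{Re}\xi+s^2|\xi|^2}$$
lies between $1$ and $\min(|\xi|^2,s^{-2})$. Hence $qz\in\Delta(\vartheta;1,2\min(\tau,\kappa))$.

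Let $k_2=\lceil kN_2/(N_1+N_2)\rceil$. Let $\Theta$ be $z^{k-k_2}$ times the product of degree $k_2$ from Lemma 2.2. Since $e^{1/N_1}\le e^{1/2}\le\cot(\vartheta/2)$, both cases give
$$|\Theta(qz)|\le\cot(\vartheta/2)\,e^{-k/(N_1+N_2)} .$$
The Crouzeix–Palencia theorem [4] states that $\|g(X)\|_2\le(1+\sqrt2)\max_{\mathcal W(X)}|g|$ for $g$ analytic near $\mathcal W(X)$. Therefore
$$\|\Theta(qA)\|_2\le(1+\sqrt2)\,\frac2\vartheta\,e^{-k/(N_1+N_2)}.$$

Define $\mathcal Ru=\sum_{j\ge0}(qA)^jBu_j$ on the $\mathbb C^m$-valued Hardy space. Then $\mathcal R(\Theta u)=\Theta(qA)\mathcal Ru$, and the multiples of $\Theta$ have codimension $mk$. So the $(mk+1)$-st singular value of $\mathcal R$ is at most $\|\Theta(qA)\|_2\|\mathcal R\|$. From $q^\tau\le e^{-1}\le q^{\tau-1}$ and $\|A\|_2\le1$ we obtain
$$P_\tau\preceq e^2\,\mathcal R\mathcal R^*,\qquad\|\mathcal R\|^2\le\frac{\|P_\tau\|_2}{1-e^{-2}} .$$
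For $\tau=\infty$ these inequalities hold because $P_\infty=\mathcal R\mathcal R^*$. The first claim follows, as $2e(1+\sqrt2)/\sqrt{1-e^{-2}}<15$. The second follows from $\sigma_{j,\tau}^2\le\|Q_\tau\|_2\,\lambda_j(P_\tau)$. $\square$

The time limit thus replaces $\log\kappa$ by $\log\tau$ on short horizons, however ill-conditioned $S$ is.

### 5.2 Comparison of the three splittings

Let $N_{\rm Jac}$ and $N_\omega$ be the order constants of the Jacobi and SOR systems, taken over all $S\in\mathcal M_\kappa$ and all vectors $B_0,C_0^T$ of norm at most one. Write $N_{\rm GS}$ for the case $\omega=1$.

**Theorem 5.2.** *For $\kappa\ge14$ and $1\le\omega<2$, with absolute implied constants,*
$$N_{\rm Jac}=\frac4{\pi^2}\log\kappa+O(1),\qquad N_{\rm GS}=\frac2{\pi^2}\log\kappa+O(\log^{2/3}\kappa),\qquad N_\omega\asymp\log\kappa+\frac1{2-\omega}.$$

*Proof.* All lower bounds use $L=\left[\begin{smallmatrix}0&0\\D&0\end{smallmatrix}\right]$ with $D$ diagonal and $\|D\|_2\le\mu$.

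The Jacobi matrix is symmetric with spectrum in $[-\mu,\mu]$. Conversely, input and output vectors with two equal blocks produce every transfer function $C_1(zI-D)^{-1}B_1$ with $\|B_1\|_2,\|C_1\|_2\le1$. Up to a constant factor, the Jacobi family therefore has the same transfer functions as the Richardson family, and (11) applies.

For SOR, (19) and $\|M^{-1}\|_2\le2/\beta$ bound $\|P_\infty\|_2$ and $\|Q_\infty\|_2$ in terms of $\kappa$ and $\omega$ alone. So Theorem 5.1 bounds $N_\omega$ by the sum $N_1+N_2$ defined there, with $\tau=\infty$. Taking $\vartheta=\pi/4$, or $\vartheta=(\log\kappa)^{-1/3}$ for Gauss–Seidel, gives the upper bounds.

For the lower bounds, place the input in the first block and the output in the second. Inverting the $2\times2$ block pencil, as in Young's theory [22], gives
$$G(z)=C_2D\big(f_\omega(z)I+I-D^2\big)^{-1}B_1,\qquad f_\omega(z)=\frac{(z+\omega-1)^2}{\omega^2z}-1 .$$
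Let the entries of $D$ range over $[\frac12,\mu]$. Up to constant factors, we obtain all systems of the multistep iteration $f_\omega$ on the spectral interval $[1-\mu^2,\frac34]$. This interval has condition number at least $3\kappa/16$ and length at least $\frac12$. By Proposition 3.1, $N_\omega\ge1/\gamma$, where $\gamma$ is the modulus of the associated ring.

For $\omega=1$, this ring is a translate of $\mathbb D\setminus[\frac14,\mu^2]$. The slit has hyperbolic length $\log\kappa-O(1)$, so (M3) gives $1/\gamma\ge\frac2{\pi^2}\log\kappa-O(1)$.

For general $\omega$, Proposition 3.2 gives $1/\gamma\ge\pi^{-2}\log(3\kappa/16)$. Moreover, $f_\omega$ maps $\{|z|\ge1\}$ onto the exterior of an ellipse with vertical semi-axis $\beta$. The ring is crossed above and below the slit by vertical segments of length at most $\beta$. Hence (M4) gives $1/\gamma\ge1/(2\pi\beta)$. $\square$

For Young's parameter $\omega=2/(1+\sqrt{1-\mu^2})$, the theorem gives $N_\omega\asymp\sqrt\kappa$, as for the heavy ball method. The factor two between Jacobi and Gauss–Seidel is a worst-case limit. The ratios reported in [16] for one Laplacian at moderate tolerances lie between 1.3 and 1.6.

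## 6 Conclusion

We related the speed of a stationary iteration to the decay of its time-limited Hankel singular values. For multistep methods on symmetric positive definite matrices and $(1+\eta)\sqrt\kappa\le T\le\kappa$, the least worst-case order constant is asymptotic to $N_*(\kappa,T)$, and $O(\log\kappa)$ steps come within any fixed factor $1+\delta$ of it. With a fixed number of steps, full acceleration costs a power of $\kappa$. For symmetric generalized diagonally dominant matrices, the advantage of Gauss–Seidel over Jacobi observed in [16] tends to a factor of two in the worst case.

The upper bounds concern the singular values, and ordinary balanced truncation realizes them through (2). They do not bound the error of the time-limited truncation itself. We have not determined the transition as $T/\sqrt\kappa\to1$, or the order constant of Gauss–Seidel on general positive definite matrices.

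## References

[1] A. C. Antoulas, *Approximation of Large-Scale Dynamical Systems*, SIAM, 2005.

[2] J. Baker, M. Embree, J. Sabino, Fast singular value decay for Lyapunov solutions with nonnormal coefficients, SIAM J. Matrix Anal. Appl. 36 (2015).

[3] B. Beckermann, A. Townsend, On the singular values of matrices with displacement structure, SIAM J. Matrix Anal. Appl. 38 (2017).

[4] M. Crouzeix, C. Palencia, The numerical range is a $(1+\sqrt2)$-spectral set, SIAM J. Matrix Anal. Appl. 38 (2017).

[5] M. Eiermann, Fields of values and iterative methods, Linear Algebra Appl. 180 (1993).

[6] S. D. Fisher, C. A. Micchelli, The $n$-width of sets of analytic functions, Duke Math. J. 47 (1980).

[7] W. Gawronski, J.-N. Juang, Model reduction in limited time and frequency intervals, Int. J. Syst. Sci. 21 (1990).

[8] O. Lehto, K. I. Virtanen, *Quasiconformal Mappings in the Plane*, Springer, 1973.

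[9] H. Mohammadi, M. Razaviyayn, M. R. Jovanović, Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms, arXiv:2209.11920.

[10] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[11] D. J. Newman, Rational approximation to $|x|$, Michigan Math. J. 11 (1964).

[12] W. Niethammer, R. S. Varga, The analysis of $k$-step iterative methods for linear systems from summability theory, Numer. Math. 41 (1983).

[13] A. Oustaloup, F. Levron, B. Mathieu, F. M. Nanot, Frequency-band complex noninteger differentiator: characterization and synthesis, IEEE Trans. Circuits Syst. I 47 (2000).

[14] T. Penzl, Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case, Systems Control Lett. 40 (2000).

[15] B. T. Polyak, Some methods of speeding up the convergence of iteration methods, USSR Comput. Math. Math. Phys. 4 (1964).

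[16] I. Pontes Duff, P. Kürschner, Numerical computation and new output bounds for time-limited balanced truncation of discrete-time systems, arXiv:1902.01652.

[17] E. B. Saff, V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.

[18] A. Sarlette, Adding a single state memory optimally accelerates symmetric linear maps, arXiv:1412.0402.

[19] V. Ugrinovskii, I. R. Petersen, I. Shames, A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions, arXiv:2305.06593.

[20] B. Van Scoy, L. Lessard, The speed-robustness trade-off for first-order methods with additive gradient noise, arXiv:2109.05059.

[21] W. Wu, J. Chen, M. R. Jovanović, T. T. Georgiou, Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm, arXiv:2409.19882.

[22] D. M. Young, *Iterative Solution of Large Linear Systems*, Academic Press, 1971.
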